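# A Short Proof for Enumerating Pareto-Optimal Adjustment Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenig [2025] gave an algorithm that lists the Pareto-optimal minimal adjustment sets of cost at most $k$ in time $O(4^k k(n+m))$, for a causal DAG with $n$ vertices and $m$ edges. We give a short proof of this theorem that assumes neither the theory of important separators nor any variance comparison theorem. Separators are compared through one relation, inclusion of their treatment sides. Enumeration then follows from one residual-network argument, and the variance comparison from two inequalities. We also prove the converse comparison, which certifies that no listed set is dominated. The same routine yields Kenig's ranked enumeration of all minimal adjustment sets of bounded cost, in polynomial space.

## 1 INTRODUCTION

A causal effect can often be estimated by adjusting for any one of several sets of covariates. These sets differ in measurement cost and in the variance of the resulting estimator. For instance, in the DAG $x\leftarrow a\leftarrow b\to y$ with the additional edge $x\to y$, adjusting for $b$ is at least as precise as adjusting for $a$, but $a$ may be cheaper. An adjustment set is *Pareto-optimal* if no other one is at least as cheap and, under every distribution, at least as precise. Section 3 gives the formal definitions.

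**Contributions.** We give a simpler proof of the main theorem of Kenig [2025, Theorem 1]. The size of a set is its total weight, so unit weights give cardinality. The original statement bounds the weights by a constant, which we do not need.

**Theorem 1.** Let $G$ be a causal DAG with $n$ vertices, $m$ edges and positive integer vertex weights. Let $X,Y$ be disjoint sets of treatments and outcomes, and let $k\ge1$ be an integer. The Pareto-optimal minimal adjustment sets of weight at most $k$ can be listed in time $O(4^k k(n+m))$.

The algorithm also leads quickly to Theorem 3 of that paper, with an added space bound.

**Theorem 2.** In the same setting, all minimal adjustment sets of weight at most $k$ can be listed with delay $O(k^2 4^k(n+m))$ and polynomial space, so that a set strictly closer to $Y$ than another is listed first.

We do not treat Kenig's separate result on ranking non-minimal sets.

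**Previous work on separator enumeration.** Important separators are due to Marx [2006], and the $4^k$ bound to Chen et al. [2009]. Their connection with the Pareto frontier is Kenig's idea. The recursion in Figure 1 is essentially the one that Belbasi and Fürer [2021] use for leftmost separators in unweighted graphs, where they obtain a sharper count. Our contribution to this step is a short weighted analysis, based on the classical residual description of cuts [Picard and Queyranne, 1980]. Section 5 builds on the backtracking of Takata [2010] and the emptiness test of Korhonen [2020].

**Previous work on adjustment.** Proposition 2 is a known comparison [Rotnitzky and Smucler, 2020, Smucler et al., 2022]. It is usually derived from two lemmas, one on adding covariates and one on deleting them. Smucler and Rotnitzky [2022] treat costs as flow capacities. Our auxiliary graph is a factor graph, and van der Zander et al. [2026] use nearly the same construction as a linear-size moral graph. Proposition 3 adapts the classical device of sending parities through colliders, familiar from the completeness of d-separation [Geiger et al., 1990]. Kim et al. [2026] construct distributions for a related purpose, namely to characterize uniformly optimal adjustment sets without costs.

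**Difficulties and techniques.** The original proof moralizes the DAG, saturates and removes ineligible vertices, merges terminals by means of four lemmas, and replaces weighted vertices by cliques. Two propositions then reconcile different orders on separators. Finally, it invokes the comparison theorem of Smucler et al. and the enumeration theorem for important separators. The textbook proof of the latter uses submodularity, preservation of importance under graph modifications, and a test that discards spurious candidates [Cygan et al., 2015, Chapter 8].

We work in one fixed weighted graph and need none of these steps after moralization. Lemma 1 and Proposition 1 replace the enumeration theorem, and inequality (4) replaces the comparison theorem. The outside tools are the standard validity criterion for adjustment, the standard variance formula, and augmenting paths.

The proof also settles two points that the original argument leaves open. First, the cited comparison is only a sufficient condition. It shows that Pareto-optimal minimal sets are important separators, and Proposition 3 supplies the reverse inclusion. Second, a moral graph can have quadratically many edges, whereas our graph has size $O(n+m)$.

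**Organization.** Section 2 covers separators and Section 3 covers adjustment. Section 4 compares variances and proves Theorem 1. Section 5 proves Theorem 2.

## 2 BACKGROUND: SEPARATORS AND THEIR SIDES

Let $H$ be an undirected graph with terminals $s,t$ and weights $w:V(H)\to\mathbb N_{\ge1}\cup\{\infty\}$, where $w(s)=w(t)=\infty$. Write $\|H\|$ for its number of vertices plus edges, and $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$.

A *separator* is a set $S$ of finite weight that meets every $s,t$-path. It is *minimal* if no proper subset is a separator. The components of $s$ and $t$ in $H-S$ are denoted $C_s(S)$ and $C_t(S)$.

**Definition 1.** A *side* is a connected vertex set $C$ with $s\in C$ and $t\notin C$ whose *cost* $f(C)=w(N(C))$ is finite. It is *closed* if every side properly containing it has strictly greater cost.

If $C$ is a side, then $N(C)$ is a separator and $C=C_s(N(C))$. If $S$ is a separator, then $C_s(S)$ is a side and $N(C_s(S))\subseteq S$, with equality when $S$ is minimal. We use two further observations.

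**(A)** Every side lies in a closed side of no greater cost. Indeed, take a maximal side among those that contain it and cost no more.

**(B)** If $C$ is closed, then $N(C)$ is a minimal separator. Otherwise a separator $S\subsetneq N(C)$ would give a cheaper side $C_s(S)\supseteq C$.

The boundaries of closed sides are the weighted important separators.

### 2.1 LISTING THE CLOSED SIDES

**Lemma 1.** Let $B$ be a connected set containing $s$ but not $t$. In time $O(k\|H\|)$ one can either determine that no side containing $B$ has cost at most $k$, or find a closed side $\mathrm{cl}(B)\supseteq B$ of cost at most $k$ that lies in every closed side containing $B$.

*Proof.* Form the usual flow network. Each vertex $v$ gives an arc $v^-\to v^+$ of capacity $w(v)$, raised to $\infty$ when $v\in B$. Each edge $uv$ gives arcs $u^+\to v^-$ and $v^+\to u^-$ of infinite capacity. A *cut* is a set of nodes containing $s^-$ but not $t^+$.

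A side $C\supseteq B$ gives the cut $\Gamma_C=C^-\cup C^+\cup N(C)^-$, of capacity $f(C)$. Conversely, for a cut $\Gamma$ of finite capacity, let $C_\Gamma$ be the component of $s$ in $H[\{v:v^+\in\Gamma\}]$. It contains $B$, and each $u\in N(C_\Gamma)$ has $u^-\in\Gamma$ and $u^+\notin\Gamma$. Thus $C_\Gamma$ is a side of cost at most $\mathrm{cap}(\Gamma)$.

Augment a flow from $s^-$ to $t^+$ one unit at a time. If its value reaches $k+1$, no side containing $B$ has cost at most $k$. Otherwise we obtain a maximum flow of value $\lambda\le k$, and every cut satisfies
$$\mathrm{cap}(\Gamma)=\lambda+(\text{residual capacity leaving }\Gamma).$$
Let $\Sigma$ be the cut consisting of the nodes with no residual path to $t^+$. No residual arc leaves $\Sigma$, so $\mathrm{cl}(B):=C_\Sigma$ costs at most $\lambda$. Finding it takes $O(k)$ graph searches.

Let $C\supseteq B$ be a side. Every residual arc leaving $\Gamma_C\cup\Sigma$ also leaves $\Gamma_C$. Hence the side $C_{\Gamma_C\cup\Sigma}\supseteq C\cup\mathrm{cl}(B)$ costs at most $f(C)$. If $C$ is closed, this forces $\mathrm{cl}(B)\subseteq C$.

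Finally, if a side $C\supseteq B$ has $f(C)\le\lambda$, then no residual arc leaves $\Gamma_C$. So $\Gamma_C\subseteq\Sigma$ and $C\subseteq\mathrm{cl}(B)$. Therefore $\mathrm{cl}(B)$ is closed. ∎

```
List(B, D)
1  C ← cl(B); return if Lemma 1 finds no side of cost ≤ k
2  if C meets D: return
3  if N(C) = D: print D and return
4  choose v in N(C) \ D
5  List(C, D ∪ {v});  List(C ∪ {v}, D)
```
*Figure 1: Listing the boundaries of closed sides.*

**Proposition 1.** $\mathrm{List}(\{s\},\emptyset)$ prints exactly the sets $N(C)$ with $C$ closed and $f(C)\le k$, each once, in time $O(4^k k\|H\|)$ and polynomial space.

*Proof.* Every call has $D\subseteq N(B)$, and hence $D\subseteq N(C)$ after line 2. At a call that branches, $|D|<|N(C)|\le f(C)\le k$, so
$$1\le f(C)+|D|\le 2k-1.$$
This quantity strictly increases along a chain of branching calls. In the first child, $C$ is unchanged and $D$ grows. In the second, the closed side $C$ is replaced by a larger, hence costlier, side. So the binary recursion tree has depth at most $2k-1$ and fewer than $4^k$ nodes. Each node takes time $O(k\|H\|)$.

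We show, by induction from the leaves, that a call prints $N(K)$ once for each closed side $K$ with $f(K)\le k$, $B\subseteq K$ and $K\cap D=\emptyset$, and prints nothing else. By Lemma 1, every such $K$ contains $C$, and none exists if the call returns in line 1 or 2. If $N(C)=D$, then connectivity makes $C$ the only such side. Otherwise the two children handle the cases $v\notin K$ and $v\in K$. ∎

## 3 BACKGROUND: COVARIATE ADJUSTMENT

Fix $G$ and nonempty disjoint sets $X,Y$. As in Kenig [2025], we allow a set $R$ of observable variables and a set $I\subseteq R$ of mandatory covariates. The model is nonparametric: it consists of the distributions whose densities factorize according to $G$. Each treatment has finitely many values, at least two. Outcomes are real, and the other state spaces are unrestricted.

A set $Z$ with $I\subseteq Z\subseteq R\setminus(X\cup Y)$ is a *valid* adjustment set if
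$$P(Y\in\cdot\mid do(\mathbf x))=\mathbb E\big[P(Y\in\cdot\mid X=\mathbf x,Z)\big]$$
throughout the model, whenever $\pi_Z=P(X=\mathbf x\mid Z)$ is almost surely positive. It is *minimal* if no proper subset is valid.

Let $U$ be a linear combination of the outcomes. The nonparametric estimator of $\mathbb E[U\mid do(\mathbf x)]$ that adjusts for $Z$ has asymptotic variance [Rotnitzky and Smucler, 2020]
$$\sigma_Z^2=\mathbb E\left[\frac{\mathrm{Var}(U\mid X=\mathbf x,Z)}{\pi_Z}\right]+\mathrm{Var}\big(\mathbb E[U\mid X=\mathbf x,Z]\big).\tag{1}$$
Write $Z\le^\sigma Z'$ if $\sigma_Z^2\le\sigma_{Z'}^2$ for all $P,\mathbf x,U$ at which both are defined and finite. For one outcome this is the usual efficiency order. For several, it is the positive semidefinite order on asymptotic covariance matrices.

**Definition 2.** A valid set $Z$ *dominates* a valid set $Z'$ if $w(Z)\le w(Z')$ and $Z\le^\sigma Z'$. The domination is *strict* if $Z'$ does not also dominate $Z$. A valid set is *Pareto-optimal* if no other valid set dominates it.

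The proof will show that the same minimal sets are Pareto-optimal if only strict domination counts, or if only minimal sets may compete.

Let $\mathrm{cv}$ consist of the vertices outside $X$ that lie on a directed path from $X$ to $Y$ meeting $X$ only at its start. Let $F$ be the set of their descendants, where each vertex counts as its own descendant and ancestor. Deleting all edges from $X$ to $\mathrm{cv}$ gives the *proper back-door graph* $G'$. The *moral graph* of a DAG joins two vertices when they are adjacent or share a child.

We use the following standard criterion. It is the constructive back-door criterion of van der Zander et al. [2019], with d-separation expressed by moralization [Lauritzen et al., 1990].

**Theorem 3.** A set $Z$ with $I\subseteq Z\subseteq R\setminus(X\cup Y)$ is valid if and only if $Z\cap F=\emptyset$ and $Z$ separates $X$ from $Y$ in the moral graph of $G'[\mathrm{an}_{G'}(X\cup Y\cup Z)]$.

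### 3.1 ADJUSTMENT SETS AS SEPARATORS OF A FACTOR GRAPH

Let $A=\mathrm{an}_{G'}(X\cup Y\cup I)$. From now on, $H$ consists of:

- the *variables* in $A$;
- a *hub* $h_c$ for each $c\in A$, adjacent to $c$ and to the parents of $c$ in $G'$;
- a terminal $s$ adjacent to $X\cup I$, and a terminal $t$ adjacent to $Y\cup I$.

Variables in $R\setminus(X\cup Y\cup F)$ keep their weights. All other vertices get weight $\infty$. A constant number of graph searches builds $H$ in time $O(n+m)$.

**Lemma 2.** Every separator of $H$ is valid. If $Z$ is valid, then $Z\cap A$ is a separator of $H$. Consequently, the minimal valid sets are the minimal separators of $H$.

*Proof.* Separators and valid sets alike satisfy $I\subseteq Z\subseteq R\setminus(X\cup Y\cup F)$. For such a set, $Z\cap A$ is a separator exactly when it separates $X$ from $Y$ in the moral graph of $G'[A]$, since two variables are adjacent there exactly when they share a hub. This moral graph is a subgraph of the one in Theorem 3, and equals it when $Z\subseteq A$. ∎

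If a distribution factorizes according to $G'$, its marginal on the ancestral set $A$ has one factor per hub. For a side $C$, the neighbors of each hub lie either all in $C\cup N(C)$ or all outside $C$. Grouping the factors accordingly gives
$$A\cap C\ \perp\!\!\!\perp\ A\setminus C\ \mid\ N(C).\tag{2}$$
Because of the infinite weights, every side contains $X$ and avoids $Y$.

## 4 COMPARING ADJUSTMENT SETS BY VARIANCE

Put $\tau_Z=\mathrm{Var}(U\mid Z)$ and $\rho_Z=1/\pi_Z-1$, both nonnegative. Whenever $X\perp\!\!\!\perp U\mid Z$, the law of total variance turns (1) into
$$\sigma_Z^2=\mathrm{Var}(U)+\mathbb E[\tau_Z\rho_Z].\tag{3}$$
Both directions of the comparison come from this identity.

**Proposition 2.** If $C\subseteq C'$ are sides, then $N(C')\le^\sigma N(C)$.

*Proof.* Let $T=N(C)$ and $S=N(C')$. In the conditional density of each vertex of $\mathrm{cv}$, fix its parents in $X$ at their values in $\mathbf x$. This changes neither the joint density on the event $X=\mathbf x$ nor the marginal on $V(G)\setminus F$, which contains $S\cup T$. So it preserves $\sigma_S^2$ and $\sigma_T^2$. We may therefore assume that $P$ factorizes according to $G'$. By (2), identity (3) then applies to $S$ and to $T$.

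Since $S$ avoids $C$, (2) gives $X\perp\!\!\!\perp S\mid T$. Hence $\pi_S=\mathbb E[\pi_T\mid S]$, and Jensen's inequality gives $\rho_S\le\mathbb E[\rho_T\mid S]$.

Since $T\subseteq C'\cup S$, (2) gives $T\perp\!\!\!\perp U\mid S$. Hence $\tau_S=\mathrm{Var}(U\mid S,T)$, and total variance gives $\mathbb E[\tau_S\mid T]\le\tau_T$. Therefore
$$\mathbb E[\tau_S\rho_S]\ \le\ \mathbb E[\tau_S\rho_T]\ \le\ \mathbb E[\tau_T\rho_T],\tag{4}$$
and the claim follows from (3). ∎

**Proposition 3.** If $C$ is a closed side, then no other valid set dominates $T=N(C)$.

*Proof.* Let $Z\ne T$ be valid with $w(Z)\le w(T)$. We construct a distribution in which $T$ determines $U$ and $Z$ does not.

*A path avoiding $Z$.* Suppose $S=(Z\cap A)\setminus C$ were a separator. Then $C_s(S)\supseteq C$ would cost at most $w(Z)\le f(C)$, and so would equal $C$. This would give $T\subseteq Z$, and hence $T=Z$ because weights are positive.

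So some $s,t$-path meets $Z$ only inside $C$. Read it backwards from $t$ until it first meets $T$:
$$t,\ v_0,\ h_{c_1},\ v_1,\ \dots,\ h_{c_r},\ v_r.$$
Here $v_r\in T$, all the other vertices lie in $C_t(T)$, and no $v_i$ lies in $Z$. Since $I\subseteq Z$, we have $v_0\in Y$.

Each $c_j$ lies in $C_t(T)\cup T$ and has a directed path in $G'$ to $X\cup Y\cup I$. Consecutive vertices of that path share a hub, so it stays in $C_t(T)$ until it meets $T$. As $X\subseteq C$ and $I\subseteq T$, it has an initial segment $L_j$, possibly a single vertex, that avoids $X$ and ends in $T\cup Y$.

*The distribution.* Draw an independent fair bit $b_i\in\{0,1\}$ at each $v_i$, and put $d_j=b_j-b_{j-1}$. The value of each non-treatment variable is a list, possibly empty. It holds $b_i$ if the variable is $v_i$, and it holds every $d_j$ for which the variable lies on $L_j$. The treatments are uniform and independent of one another and of everything else.

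This distribution factorizes according to $G$. Indeed, $c_j$ can compute $d_j$, because each of $v_{j-1},v_j$ is $c_j$ or a parent of it. Later vertices of $L_j$ copy $d_j$ from their predecessors.

Let $J$ be the set of indices $j$ for which $L_j$ ends in $Y$, and put
$$U=b_0+\sum_{j\in J}d_j=b_r-\sum_{j\notin J}d_j.$$
The second expression is a function of $T$, so $\tau_T=0$. The variables of $Z$ hold only differences. They cannot distinguish the all-zero bits, where $U=0$, from the all-one bits, where $U=1$. So $\mathbb E[\tau_Z]>0$. Since $\rho_Z=\rho_T$ is a positive constant, (3) gives $\sigma_Z^2>\sigma_T^2$.

It remains to make the outcomes real. The first expression for $U$ has the form $\sum_{y\in Y}g_y(y)$. Perturb each $g_y$ to be injective on the finitely many values of $y$. By continuity, a small enough perturbation keeps the inequality strict. Renaming each value of $y$ by its image under $g_y$ preserves factorization and makes $U$ the sum of the outcomes. ∎

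### 4.1 PROOF OF THEOREM 1

If $C$ is a closed side, then $N(C)$ is a minimal valid set by (B) and Lemma 2. By Proposition 3, no other valid set dominates it.

Every remaining minimal valid set is $N(C)$ for a side $C$ that is not closed. By (A), there is a closed side $C'\supsetneq C$ of no greater cost. By Proposition 2, the minimal valid set $N(C')\ne N(C)$ dominates $N(C)$. The domination is strict by Proposition 3.

Thus the Pareto-optimal minimal adjustment sets are exactly the boundaries of closed sides. Since $\|H\|=O(n+m)$, Proposition 1 lists those of weight at most $k$ in time $O(4^k k(n+m))$. ∎

## 5 RANKED ENUMERATION OF MINIMAL ADJUSTMENT SETS

A minimal separator $S$ is *strictly closer to $Y$* than another, $S'$, if $C_t(S)\subsetneq C_t(S')$. Equivalently, $S$ separates $Y$ from $S'\setminus S$ in the moral graph of $G'[A]$, so this is Kenig's order.

Let $K$ be a connected set containing $t$ but not $s$, and let $D\subseteq N(K)$. Let $\mathcal M(K,D)$ be the family of minimal separators of weight at most $k$ that avoid $K$ and contain $D$. Run List with the weights on $K$ raised to $\infty$, and let $\mathcal F(K,D)$ consist of the outputs that contain $D$. By (B), $\mathcal F(K,D)\subseteq\mathcal M(K,D)$.

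**Lemma 3.** Every $S\in\mathcal M(K,D)$ avoids $C_t(S')$ for some $S'\in\mathcal F(K,D)$.

*Proof.* Under the raised weights, use (A) to extend $C_s(S)$ to a closed side $C'$ of no greater cost. Put $S'=N(C')$. Then $S\subseteq C'\cup S'$, so $S$ avoids $C_t(S')$. Each vertex of $D\subseteq S$ has a neighbor in $K\subseteq C_t(S')$, and so is not in $C'$. Hence $D\subseteq S'$. ∎

```
Ranked(K, D)
1  if F(K, D) is empty: return
2  K* ← component of t after deleting all members of F(K, D) from H
3  if N(K*) = D: print D and return
4  choose v in N(K*) \ D
5  Ranked(K*, D ∪ {v});  Ranked(K* ∪ {v}, D)
```
*Figure 2: Listing minimal separators by closeness to $Y$.*

*Proof of Theorem 2.* We show that $\mathrm{Ranked}(K,D)$ lists $\mathcal M(K,D)$ in the required order. By Lemma 2, the initial call is $\mathrm{Ranked}(\{t\},\emptyset)$. The recursion ends because $|K|+|D|$ grows.

Lemma 3 justifies line 1 and shows that every member of $\mathcal M(K,D)$ avoids $K^*$. Also $K\subseteq K^*$ and $D\subseteq N(K^*)$. If $N(K^*)=D$, then $D$ is a separator, so by minimality it is the only member.

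Otherwise the two children divide the members according to whether they contain $v$. If $S$ belongs to the first child and $S'$ to the second, then $v\in C_t(S')\setminus C_t(S)$. So a later set is never strictly closer to $Y$ than an earlier one.

For the delay, note that $v$ belongs to a member of $\mathcal F(K,D)$, so a first child never returns in line 1. First children enlarge $D$, so any call that passes line 1 reaches an output within $k$ further calls. Keep the pending second children on a stack. Their sets $D$ have distinct sizes below $k$, so the stack holds at most $k$ calls.

Hence $O(k)$ calls occur before the first output, between outputs, and after the last. Each takes time $O(4^k k(n+m))$ by Proposition 1. Only the union of $\mathcal F(K,D)$ and an emptiness flag need to be stored, so the space is polynomial. ∎

## 6 CONCLUSION

The Pareto-optimal minimal adjustment sets are the boundaries of the closed sides of one linear-size graph. A residual network finds the least closed side containing a given set, and this suffices to list them all. Identity (3) shows both that enlarging a side never increases the variance and that the boundary of a closed side is never dominated.

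## References

M. Belbasi and M. Fürer. Finding all leftmost separators of size ≤ k. arXiv:2111.02614, 2021.

J. Chen, Y. Liu, and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 55(1):1–13, 2009.

M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20(5):507–534, 1990.

B. Kenig. Enumerating optimal cost-constrained adjustment sets. In *Proceedings of the 41st Conference on Uncertainty in Artificial Intelligence*, pages 2082–2100, 2025.

J. Kim, Y. D. Youn, S. Yoo, S. Cho, and S. Lee. Uniformly optimal nonparametric adjustment: A complete graphical characterization. arXiv:2612.33308, 2026.

T. Korhonen. Listing small minimal separators of a graph. arXiv:2012.09153, 2020.

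S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

D. Marx. Parameterized graph separation problems. *Theoretical Computer Science*, 351(3):394–406, 2006.

J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 13:8–16, 1980.

A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21(188):1–86, 2020.

E. Smucler and A. Rotnitzky. A note on efficient minimum cost adjustment sets in causal graphical models. arXiv:2201.02037, 2022.

E. Smucler, F. Sapienza, and A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*, 109(1):49–65, 2022.

K. Takata. Space-optimal, backtracking algorithms to list the minimal vertex separators of a graph. *Discrete Applied Mathematics*, 158(15):1660–1667, 2010.

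B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.

B. van der Zander, E. Mohammadi, and M. Liśkiewicz. Minimal front-door adjustment sets: Fast algorithms for a generalized complete criterion. arXiv:2612.29405, 2026.
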